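\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\ou}{\overline{u}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ow}{\overline{w}}

\begin{document}

\title{\bf A short proof of the linear approximation of quasi-linear
parabolic optimal control problems near zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a tracking problem for a quasi-linear parabolic equation whose
coefficients depend only on the state and whose linearization at zero is the
heat equation. The initial datum is small in $W^{2,p}$, and the controls range
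over a small ball of $L^p$, where $p>n+2$. Let $\delta$ be the size of the
initial datum and the target. Liu, Wang and Zhang proved that, for small
$\delta$, the optimal pairs of this problem and of its linearization differ by
$O(\delta^{1+\theta})$ in $L^2\times W^{2,1}_2$ for some $\theta\in(0,1)$, and
by $O(\delta^2)$ in $L^p\times W^{2,1}_p$ if both optimal controls are interior
to the ball. We deduce both results from an exact formula for the difference of
two costs, by modifying an optimal control on a level set. The proof needs no
derivative of the control-to-state map, no coupled optimality system and no
bootstrap. It also gives the exponent $2$ in the first estimate.
\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, linear-quadratic
problem, optimal control, averaged adjoint equation

\medskip

\noindent{\bf AMS subject classifications}. 35K59, 49K20, 49K40, 93C20.

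\section{Introduction}

Near an equilibrium, one usually computes a control for a nonlinear diffusion
process from the linearized model. For a quadratic cost this leads to a
linear-quadratic (LQ) problem, and one wants to know how far its solution is
from the true optimal control. Liu, Wang and Zhang \cite{LWZ} answered this
question for a class of quasi-linear parabolic equations. The aim of this paper
is to prove their theorems more simply.

We work in their setting. Let $\Omega\subset\mathbb R^n$ be a smooth bounded
domain, $\omega\subseteq\Omega$ a nonempty open set, $T>0$ and $p>n+2$. Write
$Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The two equations
to be compared are
\begin{equation}\label{ql}
\left\{\begin{array}{ll}
y_t-\sum\limits_{i,j=1}^n\big(a^{ij}(y)y_{x_i}\big)_{x_j}+f(y)=\chi_\omega u
 &\mbox{in }Q,\\[2mm]
y=0\ \mbox{ on }\Sigma,\qquad y(\cdot,0)=y_0&\mbox{in }\Omega,
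\end{array}\right.
\end{equation}
and
\begin{equation}\label{heat}
\left\{\begin{array}{ll}
w_t-\Delta w=\chi_\omega u&\mbox{in }Q,\\[2mm]
w=0\ \mbox{ on }\Sigma,\qquad w(\cdot,0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Throughout the paper we assume the following.
\begin{itemize}
\item[{\bf (H)}] The functions $a^{ij}$ and $f$ belong to $C^2(\mathbb R)$. The
matrix $(a^{ij}(s))$ is symmetric and uniformly positive definite,
$(a^{ij}(0))$ is the identity, and $f(0)=f'(0)=0$.
\end{itemize}
Controls are extended by zero from $\omega\times(0,T)$ to $Q$. We write
$|\cdot|_r$ for the norm of $L^r(Q)$ and $\|\cdot\|$ for the norm of
$W^{2,1}_p(Q)$, and we omit $dxdt$ in integrals.

As in \cite{LWZ}, the problems are posed on a ball on which \eqref{ql} is well
posed. Fix $\rho_1\in(0,1)$, and put
$$
\U=\big\{u\in L^p(\omega\times(0,T))\ \big|\ |u|_p\le\rho_1\big\}.
$$
The initial datum and the target are always assumed to satisfy
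\begin{equation}\label{data}
y_0\in W^{2,p}(\Omega)\cap H^1_0(\Omega),\qquad
|y_0|_{W^{2,p}(\Omega)}\le\rho_1,\qquad y_d\in L^p(Q).
\end{equation}
The only requirement on $\rho_1$ is that, for all such $y_0$ and all $u\in\U$,
the equations \eqref{ql} and \eqref{heat} have unique solutions $y^u$ and $w^u$
in $W^{2,1}_p(Q)$, with
\begin{equation}\label{wp}
\|y^u\|+\|w^u\|\le C\big(|u|_p+|y_0|_{W^{2,p}(\Omega)}\big).
\end{equation}
Every sufficiently small $\rho_1$ has this property (see the Appendix). The
letter $C$ stands for positive constants determined by $n$, $T$, $\Omega$,
$\omega$, $p$, $a^{ij}$, $f$ and the weights $\alpha,\beta>0$ below. They do not
depend on $y_0$ or $y_d$, and they do not change when $\rho_1$ is decreased.

The cost functionals are
$$
J_1(u)=\frac\alpha2|y^u-y_d|_2^2+\frac\beta2|u|_2^2,\qquad
J_2(u)=\frac\alpha2|w^u-y_d|_2^2+\frac\beta2|u|_2^2,
$$
and the optimal control problems are
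$$
{\bf(P_1)}\quad\min_{u\in\U}J_1(u)\qquad\mbox{and}\qquad
{\bf(P_2)}\quad\min_{v\in\U}J_2(v).
$$
Both minima are attained (see the Appendix). Let $\ou$ be any solution of
${\bf(P_1)}$ and $\ov$ the solution of ${\bf(P_2)}$, and set
$$
\oy=y^{\ou},\qquad \ow=w^{\ov},\qquad
\delta=|y_0|_{W^{2,p}(\Omega)}+|y_d|_p .
$$

For small $\delta$, the distance between $(\ou,\oy)$ and $(\ov,\ow)$ was shown
in \cite{LWZ} to be $O(\delta^{1+\theta})$ in general, and $O(\delta^2)$ when
both controls are interior points of $\U$. The proof there differentiates the
state with respect to the control and derives the first-order conditions of
both problems. It then bounds the states and adjoint states in two scales of
Sobolev spaces, and estimates the coupled forward-backward system solved by
their differences. The interior case takes two further bootstrap arguments.
The same two orders were later obtained under terminal state constraints in
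\cite{LWZ2}, and a counterpart for null controllability was given in
\cite{KLZ}. These two papers allow gradient-dependent coefficients, and their
problems are not treated here.

We compare values of the cost instead of optimality systems. All that we need
to know about \eqref{ql} is contained in the following statement, which concerns
arbitrary admissible controls.

\begin{proposition}\label{prop}
Assume {\bf (H)} and \eqref{data}. For every $u\in\U$,
\begin{equation}\label{same}
\|y^u-w^u\|\le C(\delta+|u|_p)^2 .
\end{equation}
Moreover, to each pair $u,v\in\U$ one can assign
$\varphi^{u,v},\psi^{u,v}\in L^\infty(Q)$ such that
\begin{equation}\label{inc}
\begin{aligned}
J_1(u)-J_1(v)&=\int_Q(u-v)\Big[\frac\beta2(u+v)+\varphi^{u,v}\Big],\\
J_2(u)-J_2(v)&=\int_Q(u-v)\Big[\frac\beta2(u+v)+\psi^{u,v}\Big].
\end{aligned}
\end{equation}
With $m=\delta+|u|_p+|v|_p$, and for all $u',v'\in\U$, these functions satisfy
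\begin{gather}
|\varphi^{u,v}|_\infty+|\psi^{u,v}|_\infty\le Cm,\qquad
|\varphi^{u,v}-\psi^{u,v}|_\infty\le Cm^2,\label{size}\\
|\psi^{u,v}-\psi^{u',v'}|_\infty\le C\big(|u-u'|_p+|v-v'|_p\big).\label{lip}
\end{gather}
\end{proposition}

Our main result holds whether or not the control constraint is active.

\begin{theorem}\label{t1}
Assume {\bf (H)} and \eqref{data}. Then the optimal pairs of ${\bf(P_1)}$ and
${\bf(P_2)}$ satisfy $|\ou|_\infty+|\ov|_\infty\le C\delta$ and
$$
|\ou-\ov|_2+|\oy-\ow|_{W^{2,1}_2(Q)}\le C\delta^2 .
$$
\end{theorem}

Since $\delta^2\le\delta^{1+\theta}$ for $\delta\le1$, this gives
\cite[Theorem 1.1]{LWZ} with every $\theta\in(0,1)$. The next result contains
\cite[Theorem 1.2]{LWZ}.

\begin{theorem}\label{t2}
Assume {\bf (H)} and \eqref{data}. If $|\ou|_p<\rho_1$ and $|\ov|_p<\rho_1$,
then
$$
|\ou-\ov|_\infty+|\oy-\ow|_{W^{2,1}_p(Q)}\le C\delta^2 .
$$
\end{theorem}

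By the first bound in Theorem \ref{t1}, the two strict inequalities hold
automatically once $\delta/\rho_1$ is small enough. The argument also covers
the higher-order tracking term of \cite[Theorem 1.3]{LWZ}.

\begin{theorem}\label{t3}
Assume {\bf (H)}, \eqref{data} and $|y_d|_\infty\le\rho_1$. Let $\hat p>2$, and
replace the tracking term $\frac\alpha2|\cdot|_2^2$ in $J_1$ and $J_2$ by
$\frac\alpha{\hat p}|\cdot|_{\hat p}^{\hat p}$. There is a $\rho_*>0$,
independent of $y_0$ and $y_d$, such that if $\rho_1\le\rho_*$, then the optimal
pairs of the two new problems satisfy the estimate of Theorem \ref{t2}, with $C$
depending also on $\hat p$.
\end{theorem}

\begin{remark}
The individual tools are known. The estimate \eqref{same} and its short proof
come from \cite[Proposition 1.2]{LWZ}. The comparison with the zero control, and
an analogue of Step 3 in Section \ref{s2}, also appear in \cite{LWZ}. The
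function $\varphi^{u,v}$ is an averaged adjoint state in the sense of Sturm
\cite{S,LS}, written in the non-divergence form familiar from duality proofs of
uniqueness for the porous medium equation \cite{V}. For a different exact
increment formula in optimal control, see \cite{CPSA}. Step 2 in Section
\ref{s3} is the standard stability argument under quadratic growth
\cite[Proposition 4.32]{BS}. Casas and Wachsmuth \cite{CW} proved the boundedness
of optimal controls of semilinear equations without box constraints, using
truncated problems and a bootstrap. Here that step is done by cutting off the
optimal control in \eqref{inc}, and the same device bounds $\ou-\ov$.
\end{remark}

Section \ref{s2} contains the proof of Proposition \ref{prop}. Theorem \ref{t1}
is proved in Section \ref{s3}, and Theorems \ref{t2} and \ref{t3} in Section
\ref{s4}. The Appendix checks that the problems are well defined.

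\section{Proof of Proposition \ref{prop}}\label{s2}

We use two classical facts, for which see \cite[Chapter II, Lemma 3.3, and
Chapter IV, Theorem 9.1]{LSU}.
\begin{itemize}
\item[{\bf (E)}] Since $p>n+2$, each $z\in W^{2,1}_p(Q)$ and its spatial gradient
are H\"older continuous on $\overline Q$, with H\"older norms at most $C\|z\|$.
\item[{\bf (L)}] Let $r\in\{2,p\}$ and $c\in L^\infty(Q)$, and let $(b^{ij})$ be
symmetric, continuous and positive definite on $\overline Q$. For each
$F\in L^r(Q)$, the equation $z_t-\sum b^{ij}z_{x_ix_j}+cz=F$ with zero initial
and boundary values has a unique solution in $W^{2,1}_r(Q)$, and
$|z|_{W^{2,1}_r(Q)}\le K|F|_r$. The constant $K$ depends only on $n$, $r$,
$\Omega$, $T$, the ellipticity constant, bounds for the coefficients and a
modulus of continuity of the $b^{ij}$. By time reversal, the same holds for the
backward equation with zero terminal value.
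\end{itemize}
By \eqref{wp} and {\bf (E)}, all states $y^u$ and $w^u$ are bounded in a H\"older
norm, uniformly in $u\in\U$. In particular their values lie in a fixed compact
interval, on which $a^{ij}$ and $f'$ are Lipschitz. Also, {\bf (L)} gives
\begin{equation}\label{lin}
|w^u-w^v|_{W^{2,1}_r(Q)}\le C|u-v|_r,\qquad r\in\{2,p\}.
\end{equation}

\noindent{\bf Proof of Proposition \ref{prop}.}
{\bf Step 1.} We have $(\partial_t-\Delta)(y^u-w^u)=N(y^u)$, where
$$
N(y)=\sum_{i,j=1}^n\Big[\big(a^{ij}(y)-a^{ij}(0)\big)y_{x_ix_j}
+(a^{ij})'(y)y_{x_i}y_{x_j}\Big]-f(y).
$$
By {\bf (H)}, $|N(y)|\le C(|y||\nabla^2y|+|\nabla y|^2+y^2)$ for $y=y^u$. Hence
$|N(y^u)|_p\le C\|y^u\|^2$ by {\bf (E)}, and \eqref{same} follows from {\bf (L)}
and \eqref{wp}.

\smallskip

{\bf Step 2.} Put $z=y^u-y^v$ and
$$
b^{ij}=\int_0^1a^{ij}(y^v+sz)\,ds,\qquad c=\int_0^1f'(y^v+sz)\,ds .
$$
Then $b^{ij}z=\int_{y^v}^{y^u}a^{ij}(s)\,ds$ and $cz=f(y^u)-f(y^v)$. Subtracting
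the two state equations therefore gives $z_t-\sum(b^{ij}z)_{x_ix_j}+cz=u-v$.
Since $z$ vanishes on $\Sigma$ and at $t=0$, integration by parts yields
\begin{equation}\label{dual}
\int_Q(u-v)\varphi
=\int_Qz\Big(-\varphi_t-\sum_{i,j=1}^nb^{ij}\varphi_{x_ix_j}+c\varphi\Big)
\end{equation}
for every $\varphi\in W^{2,1}_p(Q)$ that vanishes on $\Sigma$ and at $t=T$.

Set $g(y,\tilde y)=\frac\alpha2(y+\tilde y)-\alpha y_d$. Let
$\varphi=\varphi^{u,v}$ and $\psi=\psi^{u,v}$ vanish on $\Sigma$ and at $t=T$,
and solve
\begin{equation}\label{adj}
-\varphi_t-\sum_{i,j=1}^nb^{ij}\varphi_{x_ix_j}+c\varphi=g(y^u,y^v),\qquad
-\psi_t-\Delta\psi=g(w^u,w^v).
\end{equation}
The coefficients are bounded, and $(b^{ij})$ is elliptic and H\"older
continuous, all uniformly in $u$ and $v$. So {\bf (L)} applies with one constant
for all pairs. Since
\begin{equation}\label{sq}
\frac\alpha2(y-y_d)^2-\frac\alpha2(\tilde y-y_d)^2=(y-\tilde y)\,g(y,\tilde y),
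\end{equation}
the identity \eqref{dual} gives the first formula in \eqref{inc}. The second is
the special case $a^{ij}\equiv a^{ij}(0)$, $f\equiv0$.

\smallskip

{\bf Step 3.} By {\bf (L)} and \eqref{wp}, $\|\varphi\|+\|\psi\|\le Cm$. By
{\bf (H)}, $|b^{ij}-a^{ij}(0)|_\infty+|c|_\infty\le Cm$. These bounds and
\eqref{same} show that each term on the right of
$$
-(\partial_t+\Delta)(\varphi-\psi)
=\sum_{i,j=1}^n\big(b^{ij}-a^{ij}(0)\big)\varphi_{x_ix_j}-c\varphi
+\big[g(y^u,y^v)-g(w^u,w^v)\big]
$$
has $L^p$-norm at most $Cm^2$. Now {\bf (L)} and {\bf (E)} give \eqref{size}.
They also give \eqref{lip}, because by \eqref{lin} the right side of the
equation for $\psi$ is Lipschitz in $(u,v)$ for the $L^p$-norm. \qed

\section{Proof of Theorem \ref{t1}}\label{s3}

The following elementary observation turns $L^2$-bounds into
$L^\infty$-bounds.

\begin{lemma}\label{cut}
Let $h\in L^p(Q)$ and $M,\sigma\ge0$. Suppose that
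$$
\int_Eh^2\le M(\sigma+|h|_p)\int_E|h|\qquad
\mbox{for every measurable }E\subseteq Q.
$$
Then $|h|_\infty\le M'(\sigma+|h|_2)$, where $M'$ depends only on $M$ and $p$.
\end{lemma}

\noindent{\bf Proof.} The hypothesis forces the set
$E=\{|h|>M(\sigma+|h|_p)\}$ to be null. So $h$ is bounded, and Young's
inequality gives, with $M''=M''(M,p)$,
$$
|h|_\infty\le M\sigma+M|h|_\infty^{1-2/p}|h|_2^{2/p}
\le M\sigma+\tfrac12|h|_\infty+M''|h|_2 .
$$
Subtract $\frac12|h|_\infty$ from both sides. \qed

\medskip

\noindent{\bf Proof of Theorem \ref{t1}.}
{\bf Step 1.} We bound the optimal controls. By \eqref{wp},
$\frac\beta2|\ou|_2^2\le J_1(\ou)\le J_1(0)\le C\delta^2$. Next, switch $\ou$ off
on a measurable set $E$. The control $u=(1-\chi_E)\ou$ is admissible, so
\eqref{inc} gives
\begin{equation}\label{off}
0\ge J_1(\ou)-J_1(u)=\int_E\ou\Big[\frac\beta2\ou+\varphi^{\ou,u}\Big].
\end{equation}
By \eqref{size}, it follows that $\int_E\ou^2\le C(\delta+|\ou|_p)\int_E|\ou|$.
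Lemma \ref{cut} yields $|\ou|_\infty\le C\delta$. The same lines with $J_2$ and
$\psi$ yield $|\ov|_\infty\le C\delta$.

\smallskip

{\bf Step 2.} Put $d=\ou-\ov$. The tracking term of $J_2$ is convex in the
control, so
$$
J_2(\ov)\le J_2\Big(\frac{\ou+\ov}2\Big)
\le\frac{J_2(\ou)+J_2(\ov)}2-\frac\beta8|d|_2^2 .
$$
Using $J_1(\ou)\le J_1(\ov)$, and then \eqref{inc}, \eqref{size} and Step 1, we
find
$$
\frac\beta4|d|_2^2\le\big[J_2(\ou)-J_2(\ov)\big]-\big[J_1(\ou)-J_1(\ov)\big]
=\int_Qd\,\big(\psi^{\ou,\ov}-\varphi^{\ou,\ov}\big)\le C\delta^2|d|_2 .
$$
Thus $|d|_2\le C\delta^2$. Finally,
$\oy-\ow=(y^{\ou}-w^{\ou})+(w^{\ou}-w^{\ov})$. By \eqref{same}, \eqref{lin} and
Step 1,
\begin{equation}\label{states}
|\oy-\ow|_{W^{2,1}_r(Q)}\le C\big(\delta^2+|d|_r\big),\qquad r\in\{2,p\},
\end{equation}
and the case $r=2$ completes the proof. \qed

\section{Proofs of Theorems \ref{t2} and \ref{t3}}\label{s4}

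\noindent{\bf Proof of Theorem \ref{t2}.} We move the two optimal controls
toward each other on a measurable set $E$. Let $d=\ou-\ov$, and choose
$\tau\in(0,\frac12]$ with $\tau|d|_p\le\rho_1-\max\{|\ou|_p,|\ov|_p\}$. Then
$$
u=\ou-\tau\chi_Ed\qquad\mbox{and}\qquad v=\ov+\tau\chi_Ed
$$
are admissible. By \eqref{inc},
$$
0\ge\big[J_1(\ou)-J_1(u)\big]+\big[J_2(\ov)-J_2(v)\big]
=\tau\int_Ed\,\Big[\beta(1-\tau)d+\varphi^{\ou,u}-\psi^{\ov,v}\Big].
$$
We have $|u-v|\le|d|$, and $|\ou|_p+|u|_p\le C\delta$ by Theorem \ref{t1}. Hence
\eqref{size} and \eqref{lip} give
$$
|\varphi^{\ou,u}-\psi^{\ov,v}|_\infty
\le|\varphi^{\ou,u}-\psi^{\ou,u}|_\infty+|\psi^{\ou,u}-\psi^{\ov,v}|_\infty
\le C(\delta^2+|d|_p).
$$
Therefore $\int_Ed^2\le C(\delta^2+|d|_p)\int_E|d|$, with $C$ independent of $E$
and $\tau$. By Lemma \ref{cut} and Theorem \ref{t1},
$|d|_\infty\le C(\delta^2+|d|_2)\le C\delta^2$. Now take $r=p$ in
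\eqref{states}. \qed

\medskip

\noindent{\bf Proof of Theorem \ref{t3}.} Let
$\Phi(s)=\alpha|s|^{\hat p}/\hat p$, and in \eqref{adj} take
$$
g(y,\tilde y)=\int_0^1\Phi'\big(sy+(1-s)\tilde y-y_d\big)\,ds .
$$
Then $\Phi(y-y_d)-\Phi(\tilde y-y_d)=(y-\tilde y)g(y,\tilde y)$, which replaces
\eqref{sq}. Apart from this identity, the proofs above used only three
properties of the tracking term: its integrand $\Phi$ is convex with
$0\le\Phi(s)\le Cs^2$; the function $g$ is Lipschitz in $(y,\tilde y)$; and
$|g(0,0)|\le C|y_d|$. All three hold on the range of values that occur, because
$\Phi\in C^2(\mathbb R)$ is convex, $\Phi(0)=\Phi'(0)=0$, and $y_d$ and all
states are bounded by $C\rho_1\le C$. So Proposition \ref{prop} and Theorems
\ref{t1} and \ref{t2} hold for the new costs.

It remains to see that the optimal controls are interior. The right sides in
\eqref{adj} are now bounded by $C\rho_1^{\hat p-1}$. By {\bf (L)} and {\bf (E)},
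so are $\varphi^{u,v}$ and $\psi^{u,v}$. Then \eqref{off} gives
$\int_E\ou^2\le C\rho_1^{\hat p-1}\int_E|\ou|$ for all $E$, so
$|\ou|_\infty\le C\rho_1^{\hat p-1}$, and likewise for $\ov$. Since $\hat p>2$,
both controls have $L^p$-norm less than $\rho_1$ when $\rho_1$ is small enough.
\qed

\section{Appendix}

For completeness, we give the standard arguments showing that the problems are
well defined.

\smallskip

\noindent{\bf Well-posedness for small $\rho_1$.} Applying {\bf (L)} to $w-y_0$
gives $w^u$ and its bound in \eqref{wp}. Let $SF$ be the solution of the heat
equation with source $F$ and zero initial and boundary values. By {\bf (H)} and
{\bf (E)}, the map $N$ of Section \ref{s2} satisfies $N(0)=0$ and
$$
|N(y)-N(\tilde y)|_p\le C\big(\|y\|+\|\tilde y\|\big)\|y-\tilde y\|
\qquad\mbox{for }\|y\|,\|\tilde y\|\le1 .
$$
Hence, for small $\rho_1$, the map $y\mapsto w^u+SN(y)$ has Lipschitz constant
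at most $\frac12$ on the ball $\|y\|\le2\|w^u\|$, and it sends this ball into
itself. Its fixed point solves \eqref{ql} and satisfies \eqref{wp}. If $z$ is the
difference of any two solutions in $W^{2,1}_p(Q)$ with the same data, then
\eqref{dual} holds with left side zero. By {\bf (L)}, $\int_QzF=0$ for all
$F\in L^p(Q)$, so $z=0$.

\smallskip

\noindent{\bf Existence of optimal controls.} For any of the costs above, a
minimizing sequence has a subsequence that converges weakly in $L^p$ to some
$u\in\U$. By \eqref{wp}, {\bf (E)} and the Arzel\`a--Ascoli theorem, we may assume
that the states converge weakly in $W^{2,1}_p(Q)$, and uniformly together with
their spatial gradients. Their limit is then the state of $u$, and $u$ is optimal
by the weak lower semicontinuity of $|\cdot|_2$. For the linear equation the cost
is strictly convex, so the minimizer is unique.

\begin{thebibliography}{99}

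\bibitem{BS} J.~F. Bonnans and A. Shapiro, {\it Perturbation Analysis of
Optimization Problems}, Springer, New York, 2000.

\bibitem{CW} E. Casas and D. Wachsmuth, {\it A note on existence of solutions to
control problems of semilinear partial differential equations},
arXiv:2203.12996.

\bibitem{CPSA} R. Chertovskih, N. Pogodaev, M. Staritsyn and A.~P. Aguiar,
{\it Exact cost-increment formula for optimal control of semilinear evolution
equations}, arXiv:2603.16383.

\bibitem{KLZ} M. Kumar, X. Liu and X. Zhang, {\it Quantitative linear
approximation for controllability of quasi-linear parabolic equations},
arXiv:2609.04969.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'ceva,
{\it Linear and Quasi-linear Equations of Parabolic Type}, Transl. Math. Monogr.
23, American Mathematical Society, Providence, RI, 1968.

\bibitem{LS} A. Laurain and K. Sturm, {\it Distributed shape derivative via
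averaged adjoint method and applications}, arXiv:1509.01816.

\bibitem{LWZ} X. Liu, M. Wang and X. Zhang, {\it Optimal control problems for
quasi-linear parabolic equations and their linear approximations}, arXiv
preprint, July 2026.

\bibitem{LWZ2} X. Liu, M. Wang and X. Zhang, {\it Optimal control problems with
state constraints for quasi-linear parabolic equations and their linear
approximations}, arXiv:2612.38799.

\bibitem{S} K. Sturm, {\it Minimax Lagrangian approach to the differentiability
of nonlinear PDE constrained shape functions without saddle point assumption},
SIAM J. Control Optim., 53 (2015), 2017--2039.

\bibitem{V} J.~L. V\'azquez, {\it The Porous Medium Equation: Mathematical
Theory}, Oxford University Press, Oxford, 2007.

\end{thebibliography}

\end{document}
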